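# The price of busting in the stochastic blackjack knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items with deterministic values and independent random sizes are inserted one at a time into a knapsack. In the stochastic knapsack problem an overflow only ends the process. In the blackjack knapsack problem it also destroys all the value collected so far. We ask how much this penalty can cost, and define the *price of busting* as the supremum, over all instances, of the ratio between the optimal expected values of the two problems.

We show that the price of busting is exactly $e$ for adaptive policies and exactly $3$ for non-adaptive policies. The best upper bounds implicit in earlier work were $4$ and about $8.47$, respectively. For adaptive policies we also find the exact price when an overflow destroys only a given fraction of the value. For explicitly given finite distributions, the adaptive bound comes with a polynomial time reduction between the two problems. Finally, both constants remain valid for every downward closed constraint and every normalized monotone submodular objective.

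*Keywords:* Knapsack problem; Blackjack knapsack; Adaptive and non-adaptive policies

## 1. Introduction

An instance of the knapsack problems studied here consists of $n$ items and a knapsack of capacity one. Item $i$ has a deterministic value $v_i\ge 0$ and a random size $S_i\ge 0$. The sizes are mutually independent, and their distributions are known and arbitrary. A set of items *fits* if its total size is at most one. A *policy* inserts items one after another and learns the size of an item by inserting it. It goes on until it chooses to terminate or the inserted set no longer fits. The following two models differ only in what such an overflow costs.

**Definition 1.** In the Stochastic Knapsack Problem (SKP) of Dean, Goemans and Vondrák [4], a policy receives the values of all the items it inserted, except for the item that caused an overflow, if there is one.

**Definition 2.** In the Blackjack Knapsack Problem (BKP) of Levin and Vainer [7], a policy receives the total value of the inserted set if this set fits, and nothing otherwise.

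In both models the objective is the expected value received. An *adaptive* policy may base its decisions on the sizes it has seen. A *non-adaptive* policy is a permutation of the items in SKP, and a subset of the items in BKP. We denote the suprema of the expected values of adaptive policies by $ADAPT_S$ and $ADAPT_B$, and the non-adaptive optima by $NON_S$ and $NON_B$. Randomization does not increase these quantities. Clearly $ADAPT_B\le ADAPT_S$ and $NON_B\le NON_S$.

Research on these models has concentrated on the adaptivity gap, which fixes the penalty and compares the two classes of policies. We fix the class of policies and compare the two penalties. In the language of the card game, we ask how much a player can gain from being insured against busting.

**Definition 3.** The *adaptive price of busting* is $\sup ADAPT_S/ADAPT_B$, and the *non-adaptive price of busting* is $\sup NON_S/NON_B$. The suprema are over all instances in which the denominator is positive.

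**Notation.** We write $P(\cdot)$ for probability, $E(\cdot)$ for expectation, and $[k]=\{1,\dots,k\}$. For a set $A$ of items, $v(A)=\sum_{i\in A}v_i$, and $F(A)$ is the probability that $A$ fits. Thus the subset $A$ has expected value $v(A)F(A)$ in BKP, and the permutation $1,\dots,n$ has expected value $\sum_k v_kF([k])$ in SKP.

**Related work.** Levin and Vainer [7] proved that the adaptivity gap of BKP is at most $11.66$, and that it equals $3/2$ for two items. Barak and Talgam-Cohen [1] showed that it lies between $2$ and about $8.47$. Their upper bound is proved against a linear programming relaxation of SKP, so it also bounds the non-adaptive price of busting. We know of no better earlier bound on this price.

The closest result is due to Fu, Li and Xu [6, Section 8.3]. As a step towards an $(8+\varepsilon)$-approximation for BKP, they truncate the decision tree of an SKP policy and obtain $ADAPT_S\le 4\,ADAPT_B$. The approximation ratio was improved in [1] to $2e+1+\varepsilon$, and to $2e+\varepsilon$ when all items are sufficiently small. To our knowledge, the exact value of neither price has been studied.

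We will use the following case of Finner's generalization of Hölder's inequality [5].

**Theorem 4** (Finner). *Let $X_1,\dots,X_N$ be independent, and for $j=1,\dots,r$ let $\mathcal E_j$ be an event determined by $(X_i)_{i\in R_j}$. If every index belongs to exactly $m\ge1$ of the sets $R_j$, then $P(\bigcap_j \mathcal E_j)^m\le\prod_j P(\mathcal E_j)$.*

**Our results.** In Section 2 we show that the adaptive price of busting is exactly $e$. The proof converts any SKP policy into a BKP policy. Combined with the SKP algorithm of Bhalgat [3], it gives a $(2e+\varepsilon)$-approximation for BKP with explicitly given finite distributions, without assuming that the items are small.

In Section 3 we prove our main result, that the non-adaptive price of busting is exactly $3$. Explicitly, for all independent non-negative $S_i$ and all non-negative $v_i$,
$$\sum_{k=1}^n v_k\,P(S_1+\dots+S_k\le 1)\;\le\;3\max_{A\subseteq[n]}\; v(A)\,P\Big(\sum_{i\in A}S_i\le 1\Big),$$
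and the constant cannot be reduced. In Section 4 we extend both results to other constraints and objectives.

## 2. The price of busting for adaptive policies

We treat a family of penalties at once. For $0<\lambda\le1$, let $\mathrm{BKP}_\lambda$ be the model in which an overflow leaves the policy with $1-\lambda$ times the value inserted before the overflowing item. Thus $\mathrm{BKP}_1$ is BKP. Let $ADAPT_\lambda$ be the adaptive optimum of this model, and let
$$\gamma(\lambda)=1-\lambda+\lambda e^{-1/\lambda}.$$

### 2.1. Converting a policy

Fix a deterministic SKP policy $\mathcal P$. A *history* $h$ is a sequence of items, together with their sizes, that $\mathcal P$ can generate without an overflow. Let $K=K(h)$ be the expected value that $\mathcal P$ collects after $h$.

Suppose that $K>0$. Then at $h$ the policy inserts an item $i$, of value $v$, that fits together with $h$ with some probability $p>0$. Let $h'$ be the random extension of $h$ by $i$, conditioned on fitting, and let $\bar K=E(K(h'))$. Then
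$$K=p(v+\bar K). \tag{1}$$

Our policy $\mathcal Q$ maintains a history $h$ of $\mathcal P$, initially empty. Only some of the items of $h$ have really been inserted, and $x$ denotes their total value. Let $\eta\ge0$. In every round $\mathcal Q$ obtains an estimate $\hat K$ with $K(h)-\eta\le\hat K\le K(h)$, and acts as follows.

1. If $\lambda x\ge\hat K$, terminate.
2. Otherwise, if $pv<(1-p)\hat K$, do not insert $i$. Draw a fictitious size for $i$, conditioned on fitting together with $h$, and extend $h$ by it.
3. Otherwise, insert $i$. If it fits together with $h$, extend $h$ and add $v$ to $x$. If it does not, terminate.

Step 2 rests on the familiar observation, also used in [6], that a policy may jump to a more valuable subtree of its decision tree. The analysis below is an adaptive counterpart of the classical fact that a lifetime with an increasing failure rate reaches its mean with probability at least $1/e$ [2].

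**Lemma 5.** *The expected value of $\mathcal Q$ in $\mathrm{BKP}_\lambda$ is at least $\gamma(\lambda)K(\emptyset)-(n+1)\eta$.*

**Proof.** For $z\in[0,1]$ let
$$\alpha_z=1-\lambda+\lambda e^{(z-1)/\lambda},\qquad \beta_z=\alpha_z-ze^{(z-1)/\lambda}.$$
Then $0\le\beta_z\le\alpha_z\le1$. For $x,K\ge0$ define
$$f(x,K)=\max_{z\in[0,1]}\,(\alpha_zx+\beta_zK).$$
The derivative of $\alpha_zx+\beta_zK$ with respect to $z$ is $e^{(z-1)/\lambda}(\lambda x-zK)/\lambda$. If $\lambda x\ge K$, the maximum is therefore attained at $z=1$, and $f(x,K)=x$. Otherwise it is attained at $z=\lambda x/K$. In particular, $f(0,K)=\gamma(\lambda)K$.

Define a potential that equals $f(x,K(h))$ while $\mathcal Q$ is running, $x$ after termination in Step 1, and $(1-\lambda)x$ after termination in Step 3. The inserted items of $h$ form a subset of a set that fits, so they fit. Hence $\mathcal Q$ receives at least the final potential. There are at most $n+1$ rounds, and it suffices to show that each round decreases the expected potential by at most $\eta$.

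In Step 1 we have $K\le\lambda x+\eta$, and so $f(x,K)\le f(x,\lambda x)+\eta=x+\eta$.

In the other two steps $\lambda x<K$. Put $z=\lambda x/K$, so that $f(x,K)=\alpha_zx+\beta_zK$.

In Step 2 we have $pv<(1-p)K$, and (1) gives $\bar K>K$. The expected new potential is at least $\alpha_zx+\beta_z\bar K\ge f(x,K)$.

In Step 3 we use (1) and $\lambda x=zK$. The expected new potential is at least
$$
\begin{aligned}
(1-p)(1-\lambda)x+p\big(\alpha_z(x+v)+\beta_z\bar K\big)
&=f(x,K)+(\alpha_z-\beta_z)pv-(1-p)(\alpha_z-1+\lambda)x\\
&=f(x,K)+ze^{(z-1)/\lambda}\big(pv-(1-p)K\big).
\end{aligned}
$$
This is at least $f(x,K)-\eta$, because $pv\ge(1-p)\hat K\ge(1-p)K-\eta$. □

### 2.2. The tight bound

**Theorem 6.** *For every $\lambda\in(0,1]$ and every instance, $ADAPT_\lambda\ge\gamma(\lambda)\,ADAPT_S$, and the constant $\gamma(\lambda)$ cannot be increased. In particular, the adaptive price of busting is $e$.*

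**Proof.** The inequality follows from Lemma 5 with $\hat K=K(h)$ and $\eta=0$, by taking the supremum over $\mathcal P$.

For tightness let $\delta=n^{-1/2}$. Take $n$ items of value $\delta$, each of size $0$ with probability $e^{-\delta}$ and of size $2$ otherwise. Then $ADAPT_S\ge\sum_{i=1}^n\delta e^{-i\delta}$, which tends to $1$ as $n\to\infty$.

Until an overflow occurs all observed sizes are $0$. The value of a deterministic policy is therefore determined by the number $j$ of items after which it terminates. With $t=j\delta$, this value is
$$(1-\lambda)\sum_{i=1}^j\delta e^{-i\delta}+\lambda te^{-t}\le(1-\lambda)(1-e^{-t})+\lambda te^{-t}.$$
The right-hand side is maximized at $t=1/\lambda$, where it equals $\gamma(\lambda)$. □

The conversion can be carried out efficiently. A *polynomial time policy* is a possibly randomized policy whose decisions are computed in polynomial time.

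**Corollary 7.** *Assume that the data are rational and that the distributions have finite, explicitly listed supports. Given $\varepsilon\in(0,1)$ and a polynomial time SKP policy with expected value at least $ADAPT_S/\rho$, there is a BKP policy with expected value at least $(\frac1{e\rho}-\varepsilon)ADAPT_B$ that runs in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Draw the random bits of the given policy in advance, and let $\mathcal P$ be the resulting deterministic policy. Let $w=\max_i v_iP(S_i\le1)$ and $V=v([n])$. Then $w\le ADAPT_B$, and we may assume that $w>0$. Put $\eta=\varepsilon w/(2n+2)$.

In a run of $\mathcal P$ from $h$, credit each attempted item with its value times the probability that it fits at the moment it is attempted. The total credit lies in $[0,nw]$ and has expectation $K(h)$. By Hoeffding's inequality, $O((nw/\eta)^2\log(V/\eta))$ simulated runs estimate $K(h)$ within $\eta/2$, except with probability $\eta/V$. This number of runs is polynomial. Subtracting $\eta/2$ from the estimate gives $\hat K$.

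Run $\mathcal Q$ with $\lambda=1$, using fresh simulations in each round. If a wrong estimate calls for an undefined step, terminate as in Step 1. The potential in the proof of Lemma 5 lies in $[0,V]$, so wrong estimates cost at most an additional $\eta$ per round in expectation. Hence $\mathcal Q$ has expected value at least $K(\emptyset)/e-\varepsilon w$. The claim follows by averaging over the initial random bits and using $ADAPT_S\ge ADAPT_B$. □

For every fixed $\varepsilon>0$, Bhalgat [3] gives a polynomial time SKP policy with $\rho=2+\varepsilon$. Ma [8] obtains the same ratio when the sizes and the capacity are integers given in unary. In the respective input models, Corollary 7 thus gives a $(2e+\varepsilon)$-approximation for BKP for every fixed $\varepsilon>0$.

## 3. The price of busting for non-adaptive policies

**Theorem 8.** *Every instance satisfies $NON_S\le3\,NON_B$, and the constant $3$ cannot be decreased.*

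### 3.1. The lower bound

We add one large item to an instance like that of Theorem 6. This item leaves a random amount of room for the others. Its distribution is chosen to make many subsets equally good, a device also used for the lower bounds in [1].

**Lemma 9.** *The non-adaptive price of busting is at least $3$.*

**Proof.** Define
$$g(t)=\begin{cases}1/(1+t), & 0\le t\le e-1,\\ e^{-(1+t)/e}, & t\ge e-1,\end{cases}\qquad G(t)=e^{t/e}g(t).$$
The function $G$ is continuous and non-increasing, and $G(0)=1$. Let $\delta=n^{-1/2}$, and let $U\in\{0,\dots,n\}$ be a random variable with $P(U\ge j)=G(j\delta)$ for $0\le j\le n$.

Item $0$ has value $1$ and size $1-U/n$. Each of the items $1,\dots,n$ has value $\delta$. Its size is $1/n$ with probability $e^{-\delta/e}$, and $2$ otherwise.

Consider a subset that contains $j$ of the items $1,\dots,n$, and put $t=j\delta$. Without item $0$ its expected value in BKP is $te^{-t/e}\le1$. With item $0$ it fits with probability $G(t)e^{-t/e}=g(t)$, and its expected value is $(1+t)g(t)\le1$. Hence $NON_B\le1$.

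The permutation $0,1,\dots,n$ has expected value $1+\sum_{j=1}^n\delta g(j\delta)$ in SKP. As $n\to\infty$, this tends to
$$1+\int_0^{e-1}\frac{dt}{1+t}+\int_{e-1}^\infty e^{-(1+t)/e}\,dt=1+1+1.\qquad\square$$

### 3.2. Lengths and regular covers

We turn to the upper bound. If $NON_B=0$ then $NON_S=0$. Otherwise we scale the values so that $NON_B=1$, and then
$$v(A)F(A)\le1\quad\text{for every set }A. \tag{2}$$
We discard the items of value zero, which does not decrease $NON_S$.

Define the *length* of item $i$ to be $\ell_i=\ln(1+v_i/e)$, and let $\ell(A)=\sum_{i\in A}\ell_i$. Then $v_i=\psi(\ell_i)$, where $\psi(t)=e(e^t-1)$. For $t,t'\ge0$,
$$\psi(t+t')\ge\psi(t)+\psi(t')\qquad\text{and}\qquad\psi(t)\ge et. \tag{3}$$

We would like to cover a set evenly by subsets of one prescribed value. This is generally impossible, since items cannot be split. The next lemma shows that measuring items by length absorbs the overshoot.

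**Lemma 10.** *Let $0\le b<e$ and $L=1-b/e$, and let $A$ be a set with $\ell(A)\ge L$. There are subsets $R_1,\dots,R_r$ of $A$ and an integer $m\ge1$ such that every item of $A$ belongs to exactly $m$ of them, $L/\ell(A)\le m/r\le1$, and*
$$b+v(R_j)\ge e^{\ell(R_j)+b/e}\quad\text{for all }j. \tag{4}$$

**Proof.** Arrange the items of $A$ on a circle. For $i\in A$, let $R(i)$ be the shortest clockwise run of consecutive items that starts at $i$ and has length at least $L$. Since $\ell(A)\ge L$, this run repeats no item. Let $\sigma(i)$ be the item that follows it.

The map $\sigma:A\to A$ has a cycle $i_1,\dots,i_r$. Put $R_j=R(i_j)$. Placed end to end, these runs go around the circle a whole number $m\ge1$ of times. Thus every item belongs to exactly $m$ of them. It follows that $m\le r$ and $m\,\ell(A)=\sum_j\ell(R_j)\ge rL$.

Let $d=\ell(R_j)-L\ge0$. By minimality, the last item of $R_j$ has length greater than $d$. Splitting a piece of length $d$ off this item and applying (3) gives $v(R_j)\ge eL+\psi(d)$. Therefore
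$$b+v(R_j)\ge e+\psi(d)=e^{1+d}=e^{\ell(R_j)+b/e}.\qquad\square$$

**Lemma 11.** *If $\ell(A)\ge1$, then $F(A)\le e^{-\ell(A)}$.*

**Proof.** Apply Lemma 10 with $b=0$. If $A$ fits then every $R_j$ fits. By Theorem 4, (2) and (4),
$$F(A)^m\le\prod_jF(R_j)\le\prod_je^{-\ell(R_j)}=e^{-m\ell(A)}.\qquad\square$$

### 3.3. The upper bound

Number the items according to an optimal permutation for SKP. To obtain the exact constant we separate an initial block, which plays the role of item $0$ in Lemma 9.

Put $a=11/10$. Let $[s]$ be the longest prefix, possibly empty, whose value is at most $a$. If $s=n$ then $NON_S\le a$, so assume that $s<n$. Define
$$b=v([s]),\qquad L=1-b/e,\qquad c=e^{-b/e},\qquad W=\sum_{k\le s}v_kF([k]).$$
For $k>s$ let $A_k=\{s+1,\dots,k\}$ and $t_k=\ell(A_k)$, and let $t_s=0$. For $k>s$ define the random variable
$$Z_k=e^{t_k}\,P\big([k]\text{ fits}\mid S_1,\dots,S_s\big).$$
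Finally, let $\zeta(u)=E(Z_k)=e^{t_k}F([k])$ for $u\in(t_{k-1},t_k]$, and let $\zeta(u)=0$ for $u>t_n$. Since $\int_{t_{k-1}}^{t_k}e^{1-u}e^{t_k}\,du=\psi(\ell_k)=v_k$, we have
$$NON_S=W+\int_0^Le^{1-u}\zeta(u)\,du+\int_L^\infty e^{1-u}\zeta(u)\,du. \tag{5}$$
We show that the first two terms sum to at most $2$, and that the third is at most $1$.

**Lemma 12.** $W+\int_0^Le^{1-u}\zeta(u)\,du\le2$.

**Proof.** By (2), $F([k])\le\min\{1,1/v([k])\}$, and so $W\le\int_0^b\min\{1,1/y\}\,dy$.

Let $u\in(t_{k-1},t_k]$ and $d=t_k-u$. By (2), $e^{1-u}\zeta(u)\le e^{1+d}/v([k])$. For every $y>0$ we have $y+\psi(d)\ge\min\{y,e\}\,e^d$. Consequently,
$$v([k])\ge y+\psi(d)\quad\Longrightarrow\quad e^{1-u}\zeta(u)\le\frac{e}{\min\{y,e\}}. \tag{6}$$
For $u>t_n$ the conclusion of (6) holds trivially.

*Case 1: $b\ge1$.* By (3), we may take $y=b+eu$ in (6), and $y\le e$ for $u\le L$. The integral is therefore at most $\int_b^e dy/y=1-\ln b$. Since $W\le1+\ln b$, the claim follows.

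*Case 2: $b<1$.* Put $q=a-b$ and $\tau=\ln(1+q/e)$. By the choice of $s$ we have $v_{s+1}>q$, so $\tau<t_{s+1}$. Also $\tau\le q/e<L$.

The function $v\mapsto(1+v/e)/(b+v)$ is decreasing because $b<e$. Hence, for $0<u\le\tau$,
$$\zeta(u)\le\frac{1+v_{s+1}/e}{b+v_{s+1}}\le\frac{e^\tau}{a}.$$
The integral over $(0,\tau]$ is thus at most $\psi(\tau)/a=q/a$.

Now let $u>\tau$, with $u\in(t_{k-1},t_k]$. Cut the interval $[0,t_k]$ at the points $t_j$ and also at $\tau$ and $u$. The first piece has length $\tau$ and the last has length $d$. By (3), $v(A_k)\ge\psi(\tau)+e(u-\tau)+\psi(d)$. We may therefore take $y=a+e(u-\tau)$ in (6), and the integral over $(\tau,L]$ is at most
$$\int_a^{e+q-e\tau}\frac{dy}{\min\{y,e\}}=1-\ln a+\frac qe-\tau\le1-\ln a+\frac{q^2}{2e^2}.$$

Adding these bounds to $W\le b$, and using $b+q/a=1+b/11$, we get a total of at most
$$2+\Big(\frac b{11}+\frac{(a-b)^2}{2e^2}\Big)-\ln a.$$
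The expression in parentheses is convex in $b$. It is less than $0.082$ at $b=0$ and less than $0.092$ at $b=1$. Since $\ln a>0.095$, the claim follows. □

For the third term of (5) it would suffice to have $\zeta(u)\le c$ for all $u>L$. We prove this only for $u>1$. We then show that any excess on $(L,1]$ forces a deficit on $(2,\infty)$ that outweighs it.

**Lemma 13.** *Let $k>s$.*

*(i) If $t_k\ge1$, then $Z_k\le1$ and $E(Z_k)\le c$.*

*(ii) If $L\le t_k<1$, then $L\,E(Z_k)+(1-L)\,E(\min\{Z_k,1\})\le c$.*

*(iii) If $t_{k'}\ge t_k+1$, then $Z_{k'}\le\min\{Z_k,1\}$.*

**Proof.** If $[k]$ fits then $A_k$ fits, and the latter event is independent of $S_1,\dots,S_s$. Thus
$$Z_k\le e^{t_k}F(A_k). \tag{7}$$

Suppose that $t_k\ge L$, and apply Lemma 10 to $A_k$ and $b$. Let $\theta=m/r\in[L/t_k,1]$, and define
$$Y_j=e^{\ell(R_j)}P\big([s]\cup R_j\text{ fits}\mid S_1,\dots,S_s\big).$$
By (2) and (4), $E(Y_j)\le e^{\ell(R_j)}/(b+v(R_j))\le c$.

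Once $S_1,\dots,S_s$ are fixed, whether $[s]\cup R_j$ fits depends only on the items of $R_j$. Theorem 4 and the identity $\sum_j\ell(R_j)=mt_k$ therefore give $Z_k^m\le\prod_jY_j$. By the inequality of arithmetic and geometric means, $Z_k^\theta\le\frac1r\sum_jY_j$. Hence
$$E(Z_k^\theta)\le c. \tag{8}$$

(i) By (7) and Lemma 11, $Z_k\le1$. Then $Z_k\le Z_k^\theta$, and (8) applies.

(ii) By (7), (2) and (3), $Z_k\le e^{t_k}/(et_k)\le1/t_k$. In view of (8), it suffices to prove that
$$LZ+(1-L)\min\{Z,1\}\le Z^\theta\quad\text{for }0\le Z\le1/t_k.$$
For $Z\le1$ this says that $Z\le Z^\theta$, which holds. For $Z>1$ we have $\theta/Z\ge\theta t_k\ge L$, and so
$$Z^\theta\ge1+\theta\ln Z\ge1+\theta\,\frac{Z-1}{Z}\ge1+L(Z-1).$$

(iii) If $[k']$ fits, then both $[k]$ and $A_{k'}\setminus A_k$ fit. The second set is disjoint from $[k]$ and has length $t_{k'}-t_k\ge1$. By independence and Lemma 11,
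$$Z_{k'}\le Z_k\,e^{t_{k'}-t_k}F(A_{k'}\setminus A_k)\le Z_k.$$
Moreover, $Z_{k'}\le1$ by (i). □

**Lemma 14.** $\int_L^\infty e^{1-u}\zeta(u)\,du\le1$.

**Proof.** Since $\int_L^\infty e^{1-u}c\,du=1$, we need to show that
$$I=\int_L^\infty e^{-u}(\zeta(u)-c)\,du\le0.$$
This is clear if $E(Z_k)\le c$ for all $k$ with $t_k\ge L$. Otherwise choose such a $k$ that maximizes $E(Z_k)$, and let $M=E(Z_k)-c>0$.

By Lemma 13(i), $t_k<1$. Lemma 13(ii) then gives
$$(1-L)\,E(\min\{Z_k,1\})\le(1-L)c-LM.$$
This forces $L<1$, and it yields $E(\min\{Z_k,1\})\le c-LM/(1-L)$. We obtain three bounds:

- $\zeta(u)\le c+M$ on $(L,1]$, by the choice of $k$;
- $\zeta(u)\le c$ on $(1,2]$, by Lemma 13(i);
- $\zeta(u)\le E(\min\{Z_k,1\})\le c-LM/(1-L)$ on $(2,\infty)$, by Lemma 13(iii).

All three also hold where $u>t_n$, since $\zeta$ vanishes there. Therefore
$$I\le M\Big(e^{-L}-e^{-1}-\frac{L}{1-L}\,e^{-2}\Big).$$
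The expression in parentheses is decreasing in $L$, and $L\ge1-a/e>0.59$. At $L=0.59$ we have $e^{-L}-e^{-1}<0.187$ and $e^{-2}L/(1-L)>0.194$. Hence $I\le0$. □

**Proof of Theorem 8.** By (5) and Lemmas 12 and 14, $NON_S\le3=3\,NON_B$. Lemma 9 shows that the constant is best possible. □

## 4. Other constraints and objectives

The proofs of the two upper bounds never add up sizes, and so they apply more widely. Suppose that the $S_i$ are independent random states in arbitrary measurable spaces. A *downward closed constraint* is a measurable rule that decides whether a set fits from the states of its own items, such that the empty set fits and every subset of a set that fits also fits. Multidimensional knapsack constraints are an example. We also allow the value $v(A)$ of a set to be any monotone submodular function with $v(\emptyset)=0$. In SKP the policy then receives the value of the last inserted set that fits.

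**Theorem 15.** *For independent states, a downward closed constraint and a monotone submodular objective with $v(\emptyset)=0$,*
$$ADAPT_S\le e\cdot ADAPT_B\qquad\text{and}\qquad NON_S\le3\cdot NON_B.$$

**Proof.** For additive values, Lemma 5 and the arguments of Sections 3.2 and 3.3 use only independence and the defining properties of a downward closed constraint. They apply without change.

Now let $v$ be submodular. Given a permutation $1,\dots,n$, put $v'_k=v([k])-v([k-1])\ge0$. The permutation has the same expected value in SKP under $v$ and under the additive values $v'$. By submodularity, $v(A)\ge\sum_{k\in A}v'_k$ for every $A$. The non-adaptive bound thus follows from the additive case.

For the adaptive bound, define $\mathcal Q$ with $\lambda=1$, and take the value of item $i$ at a history $h$ to be its marginal value with respect to the items of $h$. Let $x$ be the sum of these marginal values over the items really inserted. Then (1) and the potential argument of Lemma 5 are unchanged. By submodularity, the inserted set has value at least $x$. □

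Theorem 15 transfers bounds on the adaptivity gap between the two models, instance by instance.

**Corollary 16.** *In the setting of Theorem 15, every instance with $NON_B>0$ satisfies*
$$\frac1e\cdot\frac{ADAPT_S}{NON_S}\;\le\;\frac{ADAPT_B}{NON_B}\;\le\;3\cdot\frac{ADAPT_S}{NON_S}.$$

**Proof.** Combine Theorem 15 with $NON_B\le NON_S$ and $ADAPT_B\le ADAPT_S$. □

Independence cannot be dropped from Theorem 15. Let $X$ be uniform on $[0,1]$. Let item $i$ have value $2^i$, and let its size be $0$ if $X\le2^{-i}$ and $2$ otherwise. Then $NON_S=n$, while $ADAPT_B=NON_B<2$.

One class of policies remains between the two that we have settled. In the card game the player cannot choose the next card, and only decides when to stand. This corresponds to BKP policies that fix a permutation in advance and are adaptive only in when they terminate. By Theorem 8 and the instance of Theorem 6, the worst ratio between $NON_S$ and the value of the best such policy lies in $[e,3]$. We leave its exact value open.
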